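\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[Additivity violations without Bell states]{Additivity violations without Bell states, and prescribed minimizers of the output entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Quantum channel, minimum output entropy, multipartite entanglement, Haagerup inequality, random graphs}

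\begin{abstract}
We ask which inputs can violate the additivity of the minimum output entropy, and which inputs can achieve the minimum for a tensor product of channels.
First, we prove that every entangled pure state of two or three parties violates additivity by an arbitrarily large amount, once sufficiently many copies of it are sent through suitable channels. No auxiliary entanglement is used. The result covers the GHZ state, although all its two-party marginals are separable.
Second, given any pure state of any number of parties, we construct channels such that every input minimizing the output entropy of their product is as close as we wish to that state, after local auxiliary registers are discarded. In particular, there are tensor products for which no maximally entangled state, or no network of bipartite states, comes near the minimum.
The first result remains open for four or more parties.
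\end{abstract}

\maketitle

\section{Introduction}
\subsection{Background}
The minimum output entropy of a quantum channel $\Phi$ is $S_{\min}(\Phi)=\min_\rho S(\Phi(\rho))$, where $S$ is the von Neumann entropy. Given channels $\Phi_1,\dots,\Phi_r$ and a joint input $\rho$, put
\begin{equation}\label{eq:Delta}
\Delta(\rho)=\sum_{i=1}^r S_{\min}(\Phi_i)-S\big((\Phi_1\otimes\dots\otimes\Phi_r)(\rho)\big).
\end{equation}
We say that $\rho$ \emph{violates additivity} if $\Delta(\rho)>0$. By concavity, a fully separable state never does. Hastings \cite{hastings} proved that violations exist, and by \cite{shor} it follows that entangled inputs can increase the Holevo information. His input, taken from Hayden and Winter \cite{hw}, is a Bell state sent through a channel and its complex conjugate.

Collins, Fukuda and Nechita \cite{cfn} raised two questions about this choice. Are there other kinds of states with small output entropy? And which state achieves the minimum? For random channels they showed that the Bell state is asymptotically the best within a class of well-behaved inputs. Fukuda and Nechita \cite{fn1,fn2} found that products of Bell states play the same role for higher tensor powers.

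The channels are now much better understood. Violations were derived from Haagerup's inequality \cite{collins,cy}, and the channels were made deterministic \cite{lw,zzcw} and constructive \cite{sg}. The violation can be arbitrarily large \cite{wang}. Hastings' conjecture that entanglement within conjugate pairs suffices was disproved in \cite[Appendix B]{gyz}, using a construction of Wang. In the other direction, a channel with a qubit input is additive with every partner \cite{zw}. Much less is known about the inputs. To our knowledge, every violation found so far relies on entanglement shared between pairs of inputs.

We address the two questions of \cite{cfn} with the state fixed and the channels free.

Our first result is that \emph{every entangled pure state $\phi$ of two or three parties violates additivity, given enough copies}. For each $M$ there are $n$ and channels for which $\Delta(\phi^{\otimes n})\geq M$ (Corollary \ref{cor:gisin}). This is an analogue of Gisin's theorem on Bell inequalities \cite{gisin}. The new case is that of three parties (Theorem \ref{thm:three}). It includes the GHZ state, in which no two parties are entangled, so that no bipartite counterexample can be applied to it. The channels apply a filter and then permute the copies at random. They can be chosen to depend on $\phi$ only through the local dimensions and a bound on the purities of its marginals.

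Our second result is that \emph{every pure state of any number of parties is a minimizer, up to a small error and up to auxiliary registers} (Theorem \ref{thm:min}). More precisely, there are channels such that every input within a prescribed distance of the minimum output entropy has a marginal close to $\phi$. The auxiliary registers are allowed to be entangled. This statement resembles self-testing \cite{cgs}, with the output entropy in place of a Bell functional. It shows that the optimality of Bell states observed in \cite{cfn,fn1,fn2} does not extend to general channels.

The proofs use several earlier ideas. Channels built on products of free groups come from \cite{cy}. A filter as a way of passing to finite dimensions appears in \cite{sg}. Generators that commute or anticommute at random were introduced by Speicher \cite{speicher}, and anticommutation is a standard way of bounding sums of squared expectations \cite{ho}. The second result uses Kitaev's history states \cite{ksv}. What makes the three-party case work is a system of random signs which nearly suppresses the gain of each channel taken alone, but which cancels among the three channels.

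Section \ref{sec:review} collects the notation. Section \ref{sec:transfer} transfers entropy bounds from the regular representation of a group to copies of a state. Section \ref{sec:three} contains the first result, and Section \ref{sec:why} comments on the role of the signs and of the number three. Section \ref{sec:min} contains the second result.

\section{Review on quantum channels and group algebras}\label{sec:review}

All channels in our theorems act between finite-dimensional spaces, and logarithms are natural. We identify a unit vector with the corresponding pure state, and a probability vector with a diagonal density matrix.

\subsection{Channels with constant diagonal}
The \emph{deficit} of a density matrix $Z$ with strictly positive diagonal $\mu$ is
\[
D(Z)=S(\mu)-S(Z).
\]
It equals the relative entropy of $Z$ with respect to $\mu$. For states $Z_1,\dots,Z_m$ with the same diagonal and a probability vector $p$, the usual bounds on the entropy of a mixture read
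\begin{equation}\label{eq:mix}
\sum_a p_aD(Z_a)-\log m\leq D\Big(\sum_a p_aZ_a\Big)\leq\sum_a p_aD(Z_a).
\end{equation}
The relative entropy is at most the sandwiched R\'enyi divergence of order two \cite{mdsft}, that is,
\begin{equation}\label{eq:renyi}
D(Z)\leq\log\sum_{x,y}\frac{|Z_{xy}|^2}{\sqrt{\mu_x\mu_y}}.
\end{equation}
We also use Fannes' inequality in the following form \cite{audenaert}: for states on $\C^N$,
\begin{equation}\label{eq:fannes}
|S(Z)-S(Z')|\leq\tfrac12\|Z-Z'\|_1\log N+\log2.
\end{equation}

A channel has \emph{constant diagonal} $\mu$ if all its outputs have diagonal $\mu$. This property passes to tensor products. For such a channel we write $D(\Phi)=\max_\rho D(\Phi(\rho))$, so that $S_{\min}(\Phi)=S(\mu)-D(\Phi)$. Then \eqref{eq:Delta} becomes
\begin{equation}\label{eq:Delta2}
\Delta(\rho)=D\big((\Phi_1\otimes\dots\otimes\Phi_r)(\rho)\big)-\sum_iD(\Phi_i).
\end{equation}

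\subsection{Channels attached to a group}
Let $\Gamma$ be a countable group. We denote by $\lambda$ its left regular representation and by $\tau$ the trace on $\C\Gamma$ which reads off the coefficient of the identity. For a finite group $G$ we write $\tau_G$.

Fix a finite set $X$, a strictly positive probability vector $\mu$ on $X$, and elements $w_x\in\Gamma$ for $x\in X$. Each unitary representation $\pi$ of $\Gamma$ defines a channel with constant diagonal $\mu$:
\begin{equation}\label{eq:Lambda}
\Lambda_\pi(\rho)=\sum_{x,y\in X}\sqrt{\mu_x\mu_y}\,\Tr\big[\rho\,\pi(w_y^{-1}w_x)\big]\,|x\rangle\langle y|.
\end{equation}
It is complementary to $\rho\mapsto\sum_x\mu_x\pi(w_x)\rho\,\pi(w_x)^*$. For each Hermitian matrix $Y$ on $\C^X$ there is a self-adjoint $f_Y\in\C\Gamma$, independent of $\pi$, such that
\begin{equation}\label{eq:fY}
\Tr[Y\Lambda_\pi(\rho)]=\Tr[\rho\,\pi(f_Y)].
\end{equation}

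\subsection{The Hayden--Winter trick for an invariant vector}
The Bell state is useful because $U\otimes\overline U$ fixes it. The same argument applies to any invariant vector. Let $x_1,\dots,x_r$ be independent with law $\mu$, and define the conditional Shannon entropy
\[
c_r=S\big(x_1,\dots,x_r\ \big|\ w_{x_1}w_{x_r}^{-1},\dots,w_{x_{r-1}}w_{x_r}^{-1}\big).
\]

\begin{lemma}\label{lem:hw}
If a unit vector $\psi$ is fixed by $\pi_1(g)\otimes\dots\otimes\pi_r(g)$ for all $g\in\Gamma$, then
\[
D\big((\Lambda_{\pi_1}\otimes\dots\otimes\Lambda_{\pi_r})(\psi)\big)\geq c_r.
\]
\end{lemma}
\begin{proof}
The input is pure, so the output has the same entropy as the complementary output. The latter is the average of the pure states $\big(\bigotimes_i\pi_i(w_{x_i})\big)\psi$. By invariance, such a vector depends only on the elements $w_{x_i}w_{x_r}^{-1}$. The entropy of the average is thus at most their joint Shannon entropy, which equals $rS(\mu)-c_r$.
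\end{proof}

\section{From the regular representation to copies of a state}\label{sec:transfer}

Any vector $\phi^{\otimes n}$ is fixed when all parties permute their $n$ systems in the same way. This gives the invariance required by Lemma \ref{lem:hw}. However, a permutation representation has invariant vectors of its own, and these are good inputs for a single channel. We remove all such inputs with a filter.

In this section $\Gamma$ is residually finite, and we make the following assumption.

\medskip\noindent
{\bf Assumption:} There are a nonzero central projection $q\in\C\Gamma$ and a number $J_0$ such that $D(\Lambda_\lambda(\xi))\leq J_0$ for all unit vectors $\xi$ in the range of $\lambda(q)$.

\begin{lemma}\label{lem:filter}
For every $\eta>0$ there are a finite quotient $G$ of $\Gamma$ and a projection $P\in\C G$, with $\tau_G(P)\geq\tau(q)-\eta$, that have the following property. For every unitary representation $\pi$ of $G$ and every state $\rho$ supported in the range of $\pi(P)$, we have $D(\Lambda_\pi(\rho))\leq J_0+\eta$.
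\end{lemma}
\begin{proof}
Among the states with diagonal $\mu$, the set $\mathcal C=\{D\leq J_0\}$ is compact and convex. The set $\{D\geq J_0+\eta\}$ is compact and disjoint from it. By separation and compactness, there are finitely many Hermitian matrices $Y_j$ and numbers $t_j>\max_{Z\in\mathcal C}\Tr[Y_jZ]$ such that
\begin{equation}\label{eq:sep}
\Tr[Y_jZ]\leq t_j\text{ for all }j\quad\Longrightarrow\quad D(Z)<J_0+\eta.
\end{equation}
Put $f_j=f_{Y_j}$. By the Assumption and \eqref{eq:fY}, the spectral measure of $f_j$ for the functional $\tau(q\,\cdot)$ gives no mass to $[t_j,\infty)$.

Choose finite quotients $G_N$ in which each nontrivial element of $\Gamma$ is eventually nontrivial. Then $\tau_{G_N}(qf_j^m)\to\tau(qf_j^m)$ for all $m$. The corresponding spectral measures live on a fixed compact interval, so they converge weakly. Hence the projections
\[
B_j=q\,\mathbf 1_{[t_j,\infty)}(f_j)\in\C G_N
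\]
have traces tending to zero. Put $P=q-\bigvee_jB_j$. The trace of a join of projections is at most the sum of their traces, so $\tau_{G_N}(P)\to\tau(q)$. Since $P\leq q-B_j$, we have $Pf_jP\leq t_jP$. For $N$ large the claim now follows from \eqref{eq:fY} and \eqref{eq:sep}.
\end{proof}

\begin{proposition}\label{prop:transfer}
Let $\eta>0$ and $0<\delta<1$. There are an integer $n$ and, for each finite-dimensional space $\cH$, a channel $\Phi_\cH$ with input space $\cH^{\otimes n}$ and constant diagonal $\mu$, such that:
\begin{enumerate}
\item $D(\Phi_\cH)\leq J_0+\eta$;
\item if every one-party marginal $\rho_i$ of a unit vector $\phi\in\cH_1\otimes\dots\otimes\cH_r$ satisfies $\Tr\rho_i^2\leq1-\delta$, then
\[
D\Big(\big(\textstyle\bigotimes_i\Phi_{\cH_i}\big)(\phi^{\otimes n})\Big)\geq c_r-2r\sqrt\varepsilon\,\log|X|-\log2,
\qquad\varepsilon=r\big(1-\tau(q)+2\eta\big).
\]
\end{enumerate}
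\end{proposition}
\begin{proof}
Take $G$ and $P$ from Lemma \ref{lem:filter}. Choose a multiple $n$ of $|G|$ with $|G|(1-\delta)^{n/2}\leq\eta$. Let $G$ act freely on $n$ points, and let $\pi$ be the resulting action on $\cH^{\otimes n}$ by permutation of the factors. Define
\[
\Phi_\cH(\rho)=\Lambda_\pi\big(\pi(P)\rho\,\pi(P)\big)+\Tr\big[\rho\,(1-\pi(P))\big]\,\mu.
\]
Then (1) follows from Lemma \ref{lem:filter} and \eqref{eq:mix}.

An element $g\in G$ of order $o\geq2$ acts with $n/o$ cycles of length $o$. Therefore
\[
0\leq\Tr\big[\rho_i^{\otimes n}\pi_i(g)\big]=(\Tr\rho_i^o)^{n/o}\leq(\Tr\rho_i^2)^{n/2}\leq\eta/|G|.
\]
The coefficients of $P$ have modulus at most one, so $\Tr[\rho_i^{\otimes n}\pi_i(P)]\geq\tau(q)-2\eta$. Writing $\psi=\phi^{\otimes n}$ and $\Pi=\bigotimes_i\pi_i(P)$, we get $\|(1-\Pi)\psi\|^2\leq\varepsilon$.

Put $\Lambda=\bigotimes_i\Lambda_{\pi_i}$. The output of $\bigotimes_i\Phi_{\cH_i}$ is $\Lambda(\Pi\proj\psi\Pi)$ plus a positive matrix of trace at most $\min(\varepsilon,1)$. Its distance to $\Lambda(\psi)$ in trace norm is thus at most $3\sqrt\varepsilon$. Lemma \ref{lem:hw} and \eqref{eq:fannes} give (2).
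\end{proof}

\section{Entangled states for $\Phi\otimes\Phi\otimes\Phi$}\label{sec:three}

\subsection{The model}
Fix integers $k\geq16$, $\ell\geq1$ and $s\geq0$. Let $F$ be the free product of $k$ groups of order two, with set of generators $A$. Let $X_0=\{e\}\cup A$, with probabilities
\[
\mu^0_e=\frac12,\qquad\mu^0_a=\frac1{2k}\quad(a\in A).
\]
We take $X=X_0^\ell\subset F^\ell$ and $\mu=(\mu^0)^{\otimes\ell}$.

Identify subsets of $\{1,\dots,\ell\}$ with vectors in $\F_2^\ell$. Given vectors $v_{ij}\in\F_2^s$ for $i>j$, define the bilinear map
\[
\beta(T,T')=\sum_{i\in T,\ j\in T',\ i>j}v_{ij}.
\]
Let $C$ be the finite group $\F_2^\ell\times\F_2^s$ with product
\[
(T,z)(T',z')=(T+T',\,z+z'+\beta(T,T')).
\]
The elements $(0,z)$ are central. For $h\in F^\ell$ let $T(h)$ be the set of indices $i$ such that $h_i$ has odd length. The map $T$ is a homomorphism. Our group and group elements are
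\[
\Gamma=F^\ell\times C,\qquad w_x=\big(x,(T(x),0)\big).
\]
The group $\Gamma$ is residually finite, because a free product of finite groups is.

\begin{lemma}\label{lem:coll}
For any choice of the $v_{ij}$,
\[
c_2\geq\frac\ell2\log2-s\log2,\qquad c_3\geq\frac{3\ell\log k}{8k}-2s\log2.
\]
\end{lemma}
\begin{proof}
The element $w_xw_y^{-1}$ is determined by $xy^{-1}\in F^\ell$ and one vector in $\F_2^s$. The $\ell$ coordinates are independent. Hence $c_r\geq\ell c_r^0-(r-1)s\log2$, where $c_r^0$ is the same conditional entropy for $(X_0,\mu^0)$ in $F$.

For $r=2$, the pairs $(a,e)$ and $(e,a)$ are equally likely and have the same ratio. All these pairs together have probability $1/2$, so $c_2^0\geq\frac12\log2$.

For $r=3$, the triple $(e,a,a)$ has probability $1/(8k^2)$. It has the same ratios as $(a,e,e)$, which is $k$ times more likely, so its conditional probability is at most $1/k$. There are $3k$ triples of this kind, counting the three positions of $e$. Thus $c_3^0\geq3k\cdot(8k^2)^{-1}\log k$.
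\end{proof}

\subsection{Random graphs}
For a graph $\cG$ on $\{1,\dots,\ell\}$, let $e(T)$ be the number of edges inside $T$. Put
\[
p_\cG(y)=\sum_{T}(-1)^{e(T)}\prod_{i\in T}y_i,\qquad
\|\cG\|_\theta=\max_{y\in[-\theta,\theta]^\ell}|p_\cG(y)|.
\]
We always have $\|\cG\|_\theta\leq e^{\theta\ell}$. For most graphs the term of first order in $\theta$ disappears from the exponent.

\begin{lemma}\label{lem:graph}
Fix $0<\theta\leq1$. For a uniformly random graph, the probability that $\|\cG\|_\theta\leq e^{\theta^2\ell}$ tends to one as $\ell\to\infty$.
\end{lemma}
\begin{proof}
The polynomial $p_\cG$ is affine in each variable, so it suffices to consider the $2^\ell$ points $y\in\{\pm\theta\}^\ell$. Fix such a point and an even integer $t\geq2/\theta^2$. Expand $p_\cG(y)^t$ as a sum over $t$ subsets, and let $u_i\in\F_2^t$ record which of them contain $i$. Averaging over the edge $ij$ kills the term unless $u_i\cdot u_j=0$. With $|u|$ the Hamming weight, we obtain
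\begin{equation}\label{eq:moment}
\E\,p_\cG(y)^t\leq\sum_{u_i\cdot u_j=0\ \text{for all}\ i\neq j}\ \prod_{i=1}^\ell\theta^{|u_i|}.
\end{equation}
In each term the vectors of odd weight are orthonormal, so there are at most $t$ of them. Their positions and values can be chosen in at most $(1+\ell2^t)^t$ ways. The vectors of even weight span a subspace $L\subset L^\perp$, and $\F_2^t$ has at most $2^{t^2}$ subspaces.

Let $d=\dim L$. After reordering the coordinates, $L$ has a generator matrix $(1_d\,|\,B)$. Self-orthogonality says that $BB^{\mathsf T}=1_d$, so $B$ has rank $d$. There are therefore two disjoint sets $I,I'$ of $d$ coordinates such that restriction to either of them is a bijection from $L$ to $\F_2^d$. By the Cauchy--Schwarz inequality,
\[
1\leq\sum_{u\in L}\theta^{|u|}\leq\sum_{u\in L}\theta^{|u_I|}\theta^{|u_{I'}|}\leq(1+\theta^2)^d\leq e^{\theta^2t/2}.
\]
So \eqref{eq:moment} is at most $2^{t^2}(1+\ell2^t)^te^{\theta^2t\ell/2}$. Markov's inequality and a union bound show that the failure probability is at most $2^{t^2}(1+\ell2^t)^t(2/e)^\ell$, which tends to zero.
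\end{proof}

\subsection{The output of one channel}
The regular representation of $\Gamma$ is the direct sum, over the characters $\chi$ of $\F_2^s$, of representations
\[
\pi_\chi=\lambda_F^{\otimes\ell}\otimes\kappa_\chi,
\]
where $\kappa_\chi$ is a representation of $C$ in which $(0,z)$ acts by $\chi(z)$. Let $\cG_\chi$ be the graph whose edges are the pairs $ij$ with $\chi(v_{ij})=-1$.

\begin{proposition}\label{prop:one}
For every unit vector $\xi$ in the space of $\pi_\chi$,
\[
D(\Lambda_{\pi_\chi}(\xi))\leq\frac{9\ell}{2k}+\log\|\cG_\chi\|_{4/\sqrt k}.
\]
\end{proposition}
\begin{proof}
We bound the sum in \eqref{eq:renyi} by the expectation of one operator in two copies of $\xi$. Write $\kappa(T)=\kappa_\chi((T,0))$ and $\langle B\rangle=\langle\xi,B\xi\rangle$.

{\bf Step 1:} The element $w_y^{-1}w_x$ acts as $\pm\lambda_F^{\otimes\ell}(h)\otimes\kappa(T(h))$, where $h=y^{-1}x$. Hence the sum in \eqref{eq:renyi} equals
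\[
Q=\sum_{h\in F^\ell}\Big(\prod_im(h_i)\Big)\,\big|\big\langle\lambda_F^{\otimes\ell}(h)\otimes\kappa(T(h))\big\rangle\big|^2,
\]
where
\[
m(e)=1,\qquad m(a)=k^{-1/2},\qquad m(ab)=(2k)^{-1}\quad(a\neq b\in A),
\]
and $m$ vanishes on longer words.

As in the proof of Haagerup's inequality \cite{haagerup}, let $P_a$ be the projection of $\ell^2(F)$ onto the reduced words starting with $a$, and put $l_a=P_a\lambda_F(a)$. Then $l_a^*l_b=0$ for $a\neq b$, and
\begin{equation}\label{eq:split}
\lambda_F(a)=l_a+l_a^*,\qquad\lambda_F(ab)=l_al_b+l_al_b^*+l_a^*l_b^*.
\end{equation}
Insert \eqref{eq:split} in every coordinate and apply the Cauchy--Schwarz inequality to each term of $Q$. This costs a factor $2$ for each word of length one and a factor $3$ for each word of length two. Then use $|\langle B\rangle|^2=\langle\xi\otimes\xi,(B\otimes B^*)\,\xi\otimes\xi\rangle$. The words of length one and two give rise to the following operators on $\ell^2(F)\otimes\ell^2(F)$:
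\begin{align*}
O&=\frac2{\sqrt k}\sum_a\big(l_a\otimes l_a^*+l_a^*\otimes l_a\big),\\
E&=\frac3{2k}\sum_{a\neq b}\big(l_al_b\otimes l_b^*l_a^*+l_al_b^*\otimes l_bl_a^*+l_a^*l_b^*\otimes l_bl_a\big).
\end{align*}
Let $O_i$ and $E_i$ denote their copies in coordinate $i$. We have shown that $Q\leq\langle\xi\otimes\xi,R\,\xi\otimes\xi\rangle$, where
\[
R=\sum_{T\cap U=\emptyset}\ \prod_{i\in U}E_i\prod_{i\in T}O_i\ \otimes\big(\kappa(T)\otimes\kappa(T)^*\big).
\]

{\bf Step 2:} Each of the five sums defining $O$ and $E$ is a sum of contractions with mutually orthogonal ranges, whose adjoints also have mutually orthogonal ranges. Such a sum has norm at most one. Therefore
\[
O=O^*,\qquad\|O\|\leq\frac4{\sqrt k},\qquad\|E\|\leq\frac9{2k}.
\]
Next, $\kappa(T)^2=\chi(\beta(T,T))=(-1)^{e(T)}$, where $e$ counts edges of $\cG_\chi$. Thus $\kappa(T)^*=(-1)^{e(T)}\kappa(T)$. Moreover $T\mapsto\kappa(T)\otimes\kappa(T)$ is a unitary representation of $\F_2^\ell$, since the signs $\chi(\beta(T,T'))$ occur squared. It follows that
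\[
\kappa(T)\otimes\kappa(T)^*=(-1)^{e(T)}\prod_{i\in T}K_i
\]
for commuting self-adjoint unitaries $K_i$. Hence
\[
R=\sum_U\ \prod_{i\in U}E_i\ \sum_{T\cap U=\emptyset}(-1)^{e(T)}\prod_{i\in T}(O_i\otimes K_i).
\]
The operators $O_i\otimes K_i$ commute, are self-adjoint, and have norm at most $4/\sqrt k$. The inner sum is $p_{\cG_\chi}$ evaluated at these operators, with the variables in $U$ set to zero. By the spectral theorem its norm is at most $\|\cG_\chi\|_{4/\sqrt k}$. Summing over $U$ gives
\[
Q\leq\|R\|\leq\Big(1+\frac9{2k}\Big)^\ell\,\|\cG_\chi\|_{4/\sqrt k}.\qedhere
\]
\end{proof}

\subsection{The output of a product of channels}
We start with two parties, where no signs are needed. For Bell states, unbounded violations were first obtained in \cite{wang}.

\begin{proposition}\label{prop:two}
Let $M>0$ and let $\phi\in\cH_1\otimes\cH_2$ be an entangled unit vector. There are $n$ and channels $\Phi_i$ with input spaces $\cH_i^{\otimes n}$ and constant diagonal, equal if $\cH_1=\cH_2$, such that
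\[
D(\Phi_i)\leq1,\qquad D\big((\Phi_1\otimes\Phi_2)(\phi^{\otimes n})\big)\geq M.
\]
\end{proposition}
\begin{proof}
Take $s=0$, $\frac\ell2\log2\geq M+1$ and $k=(18\ell)^2$. Proposition \ref{prop:one} and the bound $\|\cG\|_\theta\leq e^{\theta\ell}$ show that the Assumption holds with $q=1$ and $J_0=9\ell/\sqrt k=1/2$. Apply Proposition \ref{prop:transfer} with $\eta\leq1/2$ so small that the error terms in (2) add up to at most one. Lemma \ref{lem:coll} concludes the proof.
\end{proof}

\begin{theorem}\label{thm:three}
Let $M>3$ and $0<\delta<1$. There are an integer $n$, a number $J\geq1$ and, for each finite-dimensional space $\cH$, a channel $\Phi_\cH$ with input space $\cH^{\otimes n}$ and constant diagonal, such that:
\begin{enumerate}
\item $D(\Phi_\cH)\leq J$;
\item for every unit vector $\phi\in\cH_1\otimes\cH_2\otimes\cH_3$ whose three one-party marginals satisfy $\Tr\rho_i^2\leq1-\delta$,
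\[
D\big((\Phi_{\cH_1}\otimes\Phi_{\cH_2}\otimes\Phi_{\cH_3})(\phi^{\otimes n})\big)\geq MJ.
\]
\end{enumerate}
In particular, $\Delta(\phi^{\otimes n})\geq M-3$ for all these vectors $\phi$.
\end{theorem}
\begin{proof}
Choose first $k\geq16$ and then $s\geq1$ such that
\begin{equation}\label{eq:ks}
\frac38\log k-1\geq22M,\qquad18\cdot2^{-s/2}\log(k+1)\leq\frac1{2k}.
\end{equation}
If the $v_{ij}$ are independent and uniform, then $\cG_\chi$ is a uniformly random graph for each of the $2^s-1$ nontrivial characters $\chi$. By Lemma \ref{lem:graph} and a union bound, for all large $\ell$ we can fix the $v_{ij}$ so that
\[
\|\cG_\chi\|_{4/\sqrt k}\leq e^{16\ell/k}\qquad\text{for every }\chi\neq1.
\]
Fix such an $\ell$ with $\ell\geq k$ and $(2s+1)\log2\leq\ell/(2k)$. Put $J=22\ell/k$.

Let $q=1-2^{-s}\sum_z(e,(0,z))$, which is the central projection onto the nontrivial characters. Its trace is $1-2^{-s}$. The output of a vector in the range of $\lambda(q)$ is a mixture of outputs of the $\Lambda_{\pi_\chi}$ with $\chi\neq1$. By Proposition \ref{prop:one} and \eqref{eq:mix}, the Assumption holds with $J_0=21\ell/k$.

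Apply Proposition \ref{prop:transfer} with $\eta=2^{-s}$. Since $\eta\leq\ell/k$, we get (1). For $r=3$ we have $\varepsilon=9\cdot2^{-s}$ and $\log|X|=\ell\log(k+1)$. By Lemma \ref{lem:coll} and \eqref{eq:ks}, the deficit in (2) is at least
\[
\frac{3\ell\log k}{8k}-(2s+1)\log2-18\cdot2^{-s/2}\ell\log(k+1)
\geq\frac\ell k\Big(\frac38\log k-1\Big)\geq MJ.
\]
The last assertion follows from \eqref{eq:Delta2}.
\end{proof}

\subsection{Consequences of Theorem \ref{thm:three}}

\begin{corollary}\label{cor:gisin}
Let $r\in\{2,3\}$ and let $\phi\in\cH_1\otimes\dots\otimes\cH_r$ be a unit vector. The following are equivalent:
\begin{enumerate}
\item $\phi$ is not a product of $r$ vectors;
\item $\phi^{\otimes n}$ violates additivity for some $n$ and some channels on the spaces $\cH_i^{\otimes n}$;
\item for every $M$, there are $n$ and channels on the spaces $\cH_i^{\otimes n}$ with $\Delta(\phi^{\otimes n})\geq M$.
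\end{enumerate}
\end{corollary}
\begin{proof}
Only the implication from (1) to (3) needs an argument. If three marginals are mixed, use Theorem \ref{thm:three}. Otherwise exactly two parties share an entangled pure state. Apply Proposition \ref{prop:two} to them, and let the third channel, if there is one, be the trace.
\end{proof}

\subsubsection*{Example 1: the GHZ state.}
Let $\phi=(|000\rangle+|111\rangle)/\sqrt2$. Every two-party marginal of $\phi^{\otimes n}$ is separable, and so cannot violate additivity for any pair of channels. Nevertheless $\phi^{\otimes n}$ violates additivity for three copies of a single channel, by an arbitrarily large amount.

\subsubsection*{Example 2: three qubits.}
By \cite[Corollary 2]{zw}, a channel with a qubit input is additive with every partner. So one copy of a three-qubit state never violates additivity. By Corollary \ref{cor:gisin}, every entangled pure state of three qubits does so when enough copies are taken, however close it is to a product state.

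\subsubsection*{Example 3: Holevo information.}
Following the idea of Shor's extension \cite{shor}, give $\Phi_\cH$ an additional classical input $u\in\mathbb Z_N$, where $N=|X|$. On input $u$, conjugate the output by $\operatorname{diag}(e^{2\pi\mathrm iux/N})_{x\in\mathbb Z_N}$. The new channel has constant diagonal and deficit at most $J$, so its Holevo information is at most $J$. Now send $\phi^{\otimes n}$ through three such channels, with independent uniform labels $u_1,u_2,u_3$. The average output is $\mu^{\otimes3}$, so this ensemble has Holevo information at least $MJ$. Thus codewords made of GHZ states and classical labels can beat all product codewords by an arbitrarily large factor.

\section{What distinguishes three channels}\label{sec:why}

This section explains the orders of magnitude and is not used in any proof. All quantities are counted per coordinate.

With two parties, the identification of $(a,e)$ with $(e,a)$ gives a deficit of order one. With three parties, the identification of $(e,a,a)$ with $(a,e,e)$ gives only $(\log k)/k$. The logarithm comes from the very unequal probabilities of these two triples.

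Without signs, this would not be enough. A single party could use the vector $(\delta_e+\delta_a)/\sqrt2$ in each coordinate. It is fixed by $a$, so it identifies $a$ with $e$ and already produces a deficit of at least $(\log k)/(2k)$. The signs prevent one party from doing this in many coordinates at once, and Proposition \ref{prop:one} brings its deficit down to order $1/k$. Three parties in an invariant state are not affected, because the product of their three characters is trivial.

With four parties, the identification of $(a,a,e,e)$ with $(e,e,a,a)$ involves equal probabilities and yields order $1/k$. This is the order of our bound for one channel, and the argument stops there.

\section{Prescribed minimizers for $\Phi_1\otimes\dots\otimes\Phi_r$}\label{sec:min}

We turn to the second question. The number of parties is now arbitrary.

\begin{theorem}\label{thm:min}
Let $r\geq2$, let $\phi\in\cH_1\otimes\dots\otimes\cH_r$ be a unit vector, and let $\epsilon,M>0$. There are finite-dimensional spaces $\cK_i$ and channels $\Phi_i$ with input spaces $\cH_i\otimes\cK_i$ such that every state $\rho$ with
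\begin{equation}\label{eq:nearmin}
S\big((\Phi_1\otimes\dots\otimes\Phi_r)(\rho)\big)\leq S_{\min}(\Phi_1\otimes\dots\otimes\Phi_r)+M
\end{equation}
satisfies $\langle\phi|\Tr_{\cK_1\dots\cK_r}\rho\,|\phi\rangle\geq1-\epsilon$.
\end{theorem}

The main point is that the deficit can reproduce any sum of two-party observables. An \emph{effect} is an operator between $0$ and $1$.

\begin{proposition}\label{prop:linear}
Let $W=\sum_{j=1}^mE_j\otimes F_j$ act on $\mathcal A_1\otimes\dots\otimes\mathcal A_r$, where $E_j$ is an effect on $\mathcal A_1$ and $F_j$ is an effect on $\mathcal A_{v(j)}$, with $v(j)\neq1$. For every $L>0$ there are channels $\Phi_i$ with constant diagonal, acting on $\mathcal A_i$ and on auxiliary registers, such that $\Phi=\bigotimes_i\Phi_i$ satisfies
\begin{equation}\label{eq:upper}
D(\Phi(\rho))\leq L\Tr[\rho W]+r+1\qquad\text{for all }\rho.
\end{equation}
Moreover there is a state $\zeta$ of the auxiliary registers such that
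\begin{equation}\label{eq:lower}
D(\Phi(\sigma\otimes\zeta))\geq L\Tr[\sigma W]-2\qquad\text{for all states $\sigma$ on }\mathcal A_1\otimes\dots\otimes\mathcal A_r.
\end{equation}
\end{proposition}
\begin{proof}
Each term of $W$ is rewarded by its own additivity violation. We use violations of very different sizes, so that they do not interfere.

{\bf Step 1:} Choose channels $\Theta_1,\dots,\Theta_m$ one after the other, using Proposition \ref{prop:two} with a Bell state. Let $\Theta_j$ have output dimension $N_j$ and constant diagonal $\mu_j$, with $D(\Theta_j)\leq1$. Put $g_j=D(\Theta_j\otimes\Theta_j)$. We take $g_j$ so large that
\begin{equation}\label{eq:deltas}
\delta_j:=\sqrt{L/g_j}\leq\frac1{2r^2m\,\big(1+\sum_{j'<j}\log N_{j'}\big)}.
\end{equation}
Put $\delta_0=1-\sum_{j\geq1}\delta_j>0$.

Each party has one auxiliary register for each $j$, a copy of the input space of $\Theta_j$. The channel $\Phi_i$ draws $j\in\{0,\dots,m\}$ with probability $\delta_j$ and includes $j$ in its output. For $j=0$ it outputs nothing else. For $j\geq1$ it tests an effect on $\mathcal A_i$, namely $E_j$ if $i=1$, $F_j$ if $i=v(j)$, and $0$ otherwise. If the test succeeds, it outputs the image of register $j$ under $\Theta_j$. If not, it outputs $\mu_j$. This channel has constant diagonal $\bigoplus_j\delta_j\mu_j$, where $\mu_0=1$.

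{\bf Step 2:} The deficit of $\Phi(\rho)$ is the average, over the indices drawn, of the deficit of the conditional output $Z$. Group the parties according to their index, and let $Z^{(j)}$ be the marginal of $Z$ on group $j$. Then
\[
D(Z)=\sum_jD(Z^{(j)})+I,\qquad I=\sum_jS(Z^{(j)})-S(Z)\geq0.
\]
By the Araki--Lieb inequality and subadditivity, $I$ is at most twice the sum of the entropies $S(Z^{(j)})$ over all groups except the one with the largest index. A party with index $j$ belongs to such a group only if another party has drawn a larger index. Hence, by \eqref{eq:deltas},
\[
\E I\leq2r^2\sum_{1\leq j<j'}\delta_{j'}\log N_j\leq1.
\]

In group $j$, the parties other than $1$ and $v(j)$ output $\mu_j$ independently of everything else. If the group does not contain both $1$ and $v(j)$, then $D(Z^{(j)})\leq1$. It contains both with probability $\delta_j^2$. In that case $Z^{(j)}$ is a mixture over the four results of the two tests, and \eqref{eq:mix} gives
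\[
D(Z^{(j)})\leq g_j\Tr[\rho\,(E_j\otimes F_j)]+1.
\]
There are at most $r$ nonempty groups, and $\delta_j^2g_j=L$. This proves \eqref{eq:upper}.

For \eqref{eq:lower}, let $\zeta$ be a product state over $j$ in which the registers $j$ of parties $1$ and $v(j)$ hold an input achieving $g_j$. When both parties draw $j$, the lower bound in \eqref{eq:mix} gives
\[
D(Z^{(j)})\geq g_j\Tr[\sigma\,(E_j\otimes F_j)]-\log4.
\]
All other contributions are nonnegative, and $\sum_{j\geq1}\delta_j^2\log4\leq2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:min}]
We first encode $\phi$ in a history state \cite{ksv}. Give party $1$ copies $\cH_2',\dots,\cH_r'$ of the other spaces and a clock with basis $|0\rangle,\dots,|T\rangle$, where $T\geq r$ and $(r-1)/(T+1)\leq\epsilon/2$. Let $\mathcal A_1$ be its enlarged space, and let $\mathcal A_i=\cH_i$ for $i\geq2$. Let $V_t$ swap $\cH_{t+1}$ with $\cH'_{t+1}$ for $1\leq t<r$, and let $V_t=1$ for $t\geq r$. Denote by $\phi'$ the copy of $\phi$ on $\cH_1\otimes\cH_2'\otimes\dots\otimes\cH_r'$, and fix unit vectors $e_i\in\cH_i$. Consider
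\begin{align*}
H={}&\proj0\otimes\Big(1-\proj{\phi'}+\sum_{i\geq2}\big(1-\proj{e_i}\big)\Big)\\
&+\sum_{t=1}^T\Big(\proj t+\proj{t-1}-\big(|t\rangle\langle t-1|+|t-1\rangle\langle t|\big)\otimes V_t\Big).
\end{align*}
This is a sum of positive terms, and its kernel is spanned by
\[
\widetilde\phi=\frac1{\sqrt{T+1}}\sum_{t=0}^T|t\rangle\otimes V_t\cdots V_1(\phi'\otimes e_2\otimes\dots\otimes e_r).
\]
At all times $t\geq r-1$ the spaces $\cH_1,\dots,\cH_r$ hold $\phi$. So the marginal of $\widetilde\phi$ on these spaces has overlap at least $1-\epsilon/2$ with $\phi$.

Each term of $H$ involves party $1$ and at most one other party. Thus $-H$ is a positive multiple of a sum of products $B\otimes B'$ of Hermitian contractions, with $B$ acting on party $1$ and $B'$ on one other party. Since
\[
\frac{1+B\otimes B'}2=\frac{1+B}2\otimes\frac{1+B'}2+\frac{1-B}2\otimes\frac{1-B'}2,
\]
there is an operator $W=\omega-\alpha H$, with $\omega\in\mathbb R$ and $\alpha>0$, of the form required in Proposition \ref{prop:linear}. Its largest eigenvalue $\omega$ is simple, with eigenvector $\widetilde\phi$. Let $\gamma>0$ be the gap below it.

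Apply Proposition \ref{prop:linear}, and let $\cK_i$ collect all the registers of party $i$ other than $\cH_i$. If $\rho$ satisfies \eqref{eq:nearmin}, then comparison with $\widetilde\phi\otimes\zeta$ gives
\[
L\Tr[\rho W]+r+1\geq D(\Phi(\rho))\geq L\omega-2-M.
\]
The marginal of $\rho$ on $\mathcal A_1\otimes\dots\otimes\mathcal A_r$ therefore has weight at most $(M+r+3)/(L\gamma)$ outside $\widetilde\phi$. For $L$ large it is within $\epsilon/2$ of $\widetilde\phi$ in trace norm, and the theorem follows.
\end{proof}

\subsection{Consequences of Theorem \ref{thm:min}}
If $\phi$ is entangled and $\epsilon$ is small, no product input satisfies \eqref{eq:nearmin}. The channels then violate additivity by more than $M$.

\subsubsection*{Example 4: maximally entangled inputs.}
Let $r=2$ and $\phi=\alpha|00\rangle+\beta|11\rangle$ with $\alpha>\beta>0$. A pure state satisfying \eqref{eq:nearmin} is within $\sqrt{2\epsilon}$ of some unit vector $\phi\otimes\xi$. By Mirsky's inequality for singular values, the two lists of Schmidt coefficients are equally close in the Euclidean norm. Those of $\phi\otimes\xi$ come in pairs $(\alpha\xi_j,\beta\xi_j)$. Their squared distance to any list with only one nonzero value is at least $\min\{\beta^2,(\alpha-\beta)^2/2\}$. So for $\epsilon$ small, every maximally entangled state, of any Schmidt rank and on any pair of subspaces, misses the minimum by more than $M$.

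\subsubsection*{Example 5: networks of bipartite states.}
Let $r=3$ and let $\phi$ be the GHZ state. A three-qubit state prepared from bipartite sources of any dimension, by local operations and shared randomness, has overlap with $\phi$ at most a universal constant smaller than one \cite{nwrp}. Discarding the $\cK_i$ is a local operation. So for $\epsilon$ small, every input prepared in this way misses the minimum by more than $M$. This includes all arrangements of Bell pairs among the three inputs.

\section{Discussion}
For general channels, the Bell state is not needed in order to violate additivity, and it need not come close to minimizing the output entropy. Copies of any entangled pure state of at most three parties suffice for the first task. Any pure state can be made indispensable for the second.

Three limitations remain. We do not know whether Corollary \ref{cor:gisin} holds for four or more channels, even for the GHZ state. Our proof gives no useful bound on the number $n$ of copies, and it would be interesting to know whether the violation can grow linearly in $n$ for every entangled tripartite pure state. Finally, the two theorems use different channels. We do not know whether a tensor power of the GHZ state can be an almost optimal input for a non-additive triple without the help of auxiliary entanglement.

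\end{document}
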